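# Approximating Every Rotation with an Asymptotically Optimal Number of Givens Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the number of Givens rotations needed to approximate a matrix in $SO(d)$. For every fixed $\epsilon\in(0,2)$, every such matrix lies within operator norm distance $\epsilon$ of a product of $(1+o(1))\,d^2\log(2/\epsilon)/(3\log d)$ factors. With any smaller leading constant, the approximable matrices have Haar measure $e^{-\Omega(d^2)}$. Both statements remain true when $\epsilon=d^{-o(1)}$ tends to zero. This replaces the $o(d^2/\log d)$ impossibility theorem of Frerix and Bruna by an exact threshold, and shows that the worst matrix is asymptotically no harder than a random one. The upper bound builds a large code of nearly orthogonal Givens sequences and uses it to steer the spectrum of the residual along a reversed heat flow.

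## 1. Introduction

A Givens rotation changes two coordinates of a vector, so a product of $N$ of them can be applied in $O(N)$ operations. An exact factorization of a generic rotation of $\mathbb R^d$ has $d(d-1)/2$ factors. Frerix and Bruna (2019) asked how much can be saved by tolerating an error $\epsilon$. Their Theorem 1 states that $o(d^2/\log d)$ factors approximate only a set of vanishing Haar measure in operator norm.

In this paper, we locate the threshold exactly. Let $N_\epsilon(U)$ be the least $N$ such that $\|U-G_1\cdots G_N\|\le\epsilon$ for some Givens rotations $G_i$, and put

$$N^*_\epsilon=\frac{d^2\log(2/\epsilon)}{3\log d}.$$

Call an accuracy $\epsilon=\epsilon(d)$ *admissible* if $\limsup\epsilon<2$ and $\log(2/\epsilon)=o(\log d)$. The second condition says precisely that $N^*_\epsilon=o(d^2)$. For admissible accuracies, we show that $N_\epsilon(U)\ge(1-o(1))N_\epsilon^*$ for most $U$ (Theorem 1), and that $N_\epsilon(U)\le(1+o(1))N_\epsilon^*$ for all $U$ (Theorem 2).

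The constant has a simple origin. An $\epsilon$-ball has measure about $(\epsilon/2)^{d^2/2}$, while one factor offers about $d$ essentially different planes and $\sqrt d$ distinguishable angles. The difficulty is to use all $d^{3/2}$ choices without waste, for a prescribed target. We first construct a code of Givens sequences with this growth rate. Greedy selection from the code then simulates a diffusion on the group with any desired drift. Finally, a suitable drift moves the spectrum of the residual into the arc $|z-1|\le\epsilon$, at a cost that matches the volume bound.

We work in $SO(d)$, the group generated by real Givens rotations. This is also how we read the theorem of Frerix and Bruna, which is written with the symbol $U(d)$ but counts real rotations. An orthogonal matrix of determinant $-1$ needs one additional sign change.

## 2. Related Work

The closest earlier result is the covering theorem of Frerix and Bruna (2019), whose strategy we refine in Section 4. Rusu and Rosasco (2019) developed algorithms and error bounds for a related factorization. Covering arguments also give lower bounds for random products of plane rotations (Oliveira, 2009). For one such sampler, Sepehri (2026) placed the mixing time in normalized Frobenius Wasserstein distance between orders $d^2/\log d$ and $d^2$ rotations.

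In circuit complexity, logarithmic savings for linear maps go back to Lupanov (1956). Berry et al. (2027) proved that $\Theta(d^2/\log d)$ Clifford+T operations implement a worst-case $d$-dimensional unitary to fixed accuracy. Their circuits use qubit gates, ancillas and measurements, which are not available in a Givens sequence. None of these works determines the leading constant for Givens approximation.

Our proofs borrow several ideas. Sequences are counted through the normal form of Cartier and Foata (1969). The use of fast matrix multiplication to apply many copies of a map cheaply is due to Paul (1976); see Kretschmer (2023) for quantum mass production. The code combines greedy packing (Gilbert, 1952) in the rank metric with concatenation (Forney, 1966) and a determinant argument familiar from Lück (1994).

Successive selection of the best correlated codeword appears in sparse regression coding (Venkataramanan et al., 2014). Theis et al. (2022) and Ohayon et al. (2025) compress data by steering a reversed diffusion, the latter with this selection rule. The identity between the energy of a reversed drift and an entropy is classical (Föllmer, 1985). Its matrix counterpart underlies work of Biane, Capitaine and Guionnet (2003).

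## 3. Givens Factors, Elimination and Standard Estimates

A Givens factor is a matrix $\exp(\alpha(e_ie_j^\top-e_je_i^\top))$, where $\alpha=0$ is allowed. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\mu$ for Haar probability measure. The letter $c$ denotes positive constants, and $x\lesssim y$ means $x=O(y)$.

Givens elimination factors any element of $SO(d)$ with $d(d-1)/2$ factors. It also maps any $r<d$ orthonormal vectors to coordinate vectors with $rd$ factors. Hence a rotation $V$ with $\operatorname{rank}(V-I)\le r$ is a product of $3rd$ factors.

The *truncation* $R_0$ of a rotation $R$ at level $s$ replaces each eigenvalue with $|z-1|>s$ by $1$. If there are $r$ such eigenvalues, then $R=VR_0$ with $V\in SO(d)$, $\operatorname{rank}(V-I)=r$ and $\|R_0-I\|\le s$.

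We use the following known results.

**(F1)** If $f$ is $\lambda$-Lipschitz on $SO(r)^n$, $r\ge3$, for the Frobenius metric, then $\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-crx^2/\lambda^2}$ under Haar measure (Meckes, 2019, Theorem 5.17). Thus the expected maximal deviation of $e^H$ such functions is $O(\lambda\sqrt{H/r})$ for $H\ge1$.

**(F2)** The singular values of a standard Gaussian $m\times k$ matrix, $k\le m$, are within $\sqrt k+x$ of $\sqrt m$ except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). By the Sudakov–Fernique inequality, $n\to\infty$ standard jointly Gaussian variables with pairwise correlations at most $o(1)$ have expected maximum at least $(1-o(1))\sqrt{2\log n}$.

**(F3)** For fixed $p$ and skew-symmetric $X_1,\dots,X_n$, some product of $O_p(n)$ exponentials $e^{tX_i}$, with real $t$, is within $O_p((\sum\|X_i\|)^p)$ of $\exp(\sum X_i)$ (Suzuki, 1991).

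**(F4)** The walk on $SO(d)$ by uniformly random Givens factors has a positive semidefinite transition operator with spectral gap at least $1/(2d)$ (Maslen, 2003). Polynomials $f$ of degree at most $8$ in the entries form a translation-invariant space of dimension $d^{O(1)}$, so $\|f\|_\infty\le d^{O(1)}\|f\|_2$. Consequently, a product $P$ of $\lceil d\log^2d\rceil$ random factors satisfies $|\mathbb Ef(P)-\int f\,d\mu|\le d^{-100}\|f\|_\infty$ for large $d$.

**(F5)** With $x_0=1$, consider the triangular system

$$\dot x_j=-\mathcal D_j(x),\qquad \mathcal D_j(x)=\frac j2\sum_{l=1}^jx_lx_{j-l}\qquad(j\ge1).\tag{1}$$

Its solution with $x_j(0)=1$ gives the moments of free unitary Brownian motion. For $t\le1$, this probability measure on the unit circle is supported in $|z-1|\le3\sqrt t$ (Biane, 1997a,b).

**(F6)** For $0<\epsilon<2$, the arc $\{|z|=1,\ |z-1|\le\epsilon\}$ has logarithmic capacity $\epsilon/2$ (Ransford, 1995). Its equilibrium measure is invariant under conjugation, and its moments $\hat\nu_j$ satisfy $\sum_{j\ge1}\hat\nu_j^2/j=\log(2/\epsilon)$.

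## 4. Information Theoretic Lower Bound

To obtain the exact constant, we identify sequences that differ by commutation, round the angles at random, and compute the volume of a ball to leading order.

**Lemma 1.** *For $0<\alpha\le1$, the products of $N$ Givens factors can be covered by $d^d\,O(d/\alpha)^N$ Frobenius balls of radius $\alpha\sqrt{2N}$ with centers in $SO(d)$.*

*Proof.* Factors on disjoint pairs commute. Arrange them in layers of disjoint pairs, each factor in the earliest possible layer. There are at most $2^N$ choices of layer sizes $n_i$, and at most $d^d$ first layers. Each pair in layer $i+1$ meets layer $i$, which leaves at most $4^{n_i}d^{n_{i+1}}$ choices for that layer. So there are at most $d^d(8d)^N$ arrangements.

Round the angles independently and without bias to neighboring multiples of $\alpha$. Each rounded factor satisfies $\|\mathbb E\bar G-G\|_*\le\alpha^2$. For the products $C$ and $\bar C$, independence and telescoping give

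$$\mathbb E\|\bar C-C\|_F^2=2\operatorname{tr}C^\top(C-\mathbb E\bar C)\le2N\alpha^2 .$$

Some rounding attains this bound, and each rounded angle has $O(1/\alpha)$ values. ∎

**Lemma 2.** *Let $0<s<2$ and $r=o(d)$. The rotations with at most $2r$ eigenvalues in $|z-1|>s$ have measure at most $(s/2)^{(1-o(1))d^2/2}e^{o(d^2)}$.*

*Proof.* Let $\theta_1,\dots,\theta_n$ be the rotation angles, with $n=\lfloor d/2\rfloor$. By Weyl's integration formula, the variables $y_i=\sin^2(\theta_i/2)$ have density

$$Z_n^{-1}\prod_{i<j}(y_i-y_j)^2\prod_iw(y_i),\qquad w(y)=y^{\pm1/2}(1-y)^{-1/2},$$

where the sign depends on the parity of $d$. The monic orthogonal polynomial of degree $j$ for $w$ is a rescaled Chebyshev polynomial, of squared norm at least $c16^{-j}$. Hence $Z_{j+1}/Z_j\ge c16^{-j}$.

On the event in question, some $n-r$ variables are at most $s^2/4$. Rescale these to $[0,1]$, and bound all differences involving the others by $1$. The probability is at most

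$$2^n\,O(1)^r\,(s^2/4)^{(n-r)(n-r-1)}\,Z_{n-r}/Z_n,$$

and the last ratio is at most $e^{O(rd)}$. ∎

**Theorem 1.** *Let $\epsilon$ be admissible and fix $0<\delta<1$. For large $d$,*

$$\mu\{U\in SO(d):N_\epsilon(U)\le(1-\delta)N_\epsilon^*\}\le(\epsilon/2)^{\delta d^2/3}.$$

*Proof.* Apply Lemma 1 with $N=\lfloor(1-\delta)N^*_\epsilon\rfloor$ and $\alpha=\epsilon/\sqrt d$. There are at most $\exp((\frac32+o(1))N\log d)$ centers. Since $N=o(d^2)$, the radius is $\xi^2\epsilon\sqrt d$ for some $\xi\to0$.

A product therefore differs from its center $\bar C$ by a matrix with at most $\xi^2d$ singular values above $\xi\epsilon$. If $U$ is within $\epsilon$ of the product, then $\bar C^\top U$ has at most $\xi^2d$ eigenvalues with $|z-1|>(1+\xi)\epsilon$. Lemma 2 and a union bound give measure at most $(\epsilon/2)^{(\delta-o(1))d^2/2}$. ∎

The rest of the paper shows that this bound is attained for every target.

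## 5. Codes of Givens Sequences

Fix a large integer $\omega$ and set

$$J=2\omega(\omega+2),\qquad \chi=\frac{J-1008+\omega(\omega-3024)}{J+50},\qquad \mathcal N=\frac{d^2}{4\chi\log d}.$$

Note that $\chi\to3/2$ as $\omega\to\infty$. From now on $d$ is large. Implied constants may depend on $\omega$, but not on the matrices considered.

Let $T$ be the largest power of two with $2T^{J+50}\le d$, and put

$$m=T^J,\qquad k=m/T,\qquad q=T^{48},\qquad \ell=\log m .$$

Let $K$ be the largest multiple of $q$ with $K(m+k)\le d$, so that $T^{50}\le K\lesssim T^{50}$. Eliminating the leftover coordinates of a target takes $O(d^2/T^2)=o(\mathcal N)$ factors. We may therefore assume $d=K(m+k)$.

The *cost* of a rotation is the least $N$ such that it is within $Nd^{-5}$ of a product of $N$ factors. Cost is subadditive under products and direct sums.

### 5.1. Shared rotations

Our code uses random mixing matrices that contain more randomness than the words they mix. They are affordable because many blocks share them.

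**Lemma 3.** *Let $r$ be a power of two with $q^{21}\le r\le m$. For every $W\in SO(r)$, the cost of $I_q\otimes W$ is at most $qr^2/T^8$.*

*Proof.* Put $s=r/q^{18}\ge q^3$. First let $A$ be skew-symmetric of size $2s$, with $\|A\|\le q^{-8}$. Strassen's (1969) algorithm for $q\times q$ block matrices gives

$$I_q\otimes A=\sum_{i\le q^{\log_27}}u_iv_i^\top\otimes A_i ,$$

where $u_i,v_i\in\{0,\pm1\}^{q^2}$ and $A_i$ is a signed sum of at most $q^2$ blocks of $A$. The skew-symmetric parts $X_i$ of the summands add up to $I_q\otimes A$, and $\sum\|X_i\|\le q^7\|A\|\le1/q$.

To implement $e^{tX_i}$, rotate the span of $u_i,v_i$ into two coordinates, apply a rotation of size $4s/q$, and rotate back. This takes $O(qs+s^2/q^2)=O(s^2/q^2)$ factors. By (F3) with a large fixed $p$, the cost of $I_q\otimes e^A$ is $O(q^{0.81}s^2)$.

Now let $W$ be Haar distributed. Its first $s$ columns span the column space of a Gaussian matrix with $s\times s$ blocks $G_1,\dots,G_{q^{18}}$. Eliminate $G_2,G_3,\dots$ in turn by rotations of blocks $1$ and $j$.

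Before step $j$, the pivot block $S$ satisfies $S^\top S=\sum_{i<j}G_i^\top G_i$. Rotating through the principal angles of the graph of $G_jS^{-1}$ performs this step by some $e^A$ with $\|A\|\le\|G_jS^{-1}\|$. For $j>q^{17}$, (F2) bounds this norm by $q^{-8}$ except with probability $O(e^{-cs})$. One more rotation of two blocks turns the first $s$ columns of $W$ into coordinate vectors. What remains is Haar on $SO(r-s)$, and we repeat.

With probability above $1/2$, this expresses $W$ through at most $q^{36}$ small rotations and $2q^{35}$ arbitrary rotations, each of size at most $2s$. The cost of $q$ copies is then $O(q^{0.81}r^2)$. Every group element is a product of two elements from any set of measure above $1/2$. Since $q^{-0.19}=o(T^{-8})$, the lemma follows. ∎

### 5.2. A shallow code

A *code of depth $L$* is a finite set $\mathcal C\subset SO(m)$ such that

$$(\chi-o(1))\frac{Lm}2\log d\le\log|\mathcal C|\le Lm\ell$$

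and every direct sum of $q$ members, with repetitions allowed, has cost at most $(1+o(1))qLm/2$.

For a rotation $h$ with eigenvalues $z_i$, and $0<s\le2$, define

$$\Psi_s(h)=\sum_i\min\{1,|z_i-1|^2/s^2\}.$$

The numbers $|z_i-1|$ are the singular values of $h-I$. Hence $\sqrt{\Psi_s}$ is $1/s$-Lipschitz, and a perturbation of rank $r$ changes $\Psi_s$ by at most $r$. Also $\Psi_2(\pm h)=(m\mp\operatorname{tr}h)/2$.

A code is *$(s,\kappa)$-separated* if $\Psi_s(g^\top g')\ge\kappa m$ and $\Psi_2(-g^\top g')\ge\kappa m$ for all distinct members $g,g'$.

**Lemma 4.** *There is a $(T^\omega m^{-1/2}/4,\ \ell^{-3})$-separated code of depth $L=T^{1008}=q^{21}$.*

*Proof.* Put $\lambda=T^{-\omega}$ and $b=1/(\lambda L^3)=T^{\omega-3024}$. A *pattern* is an $L\times L$ array of permutation matrices of size $m/(2L)$. There are at least $(m/(2eL))^{Lm/2}$ patterns. Each supports $b^{Lm/2}$ *digit matrices* with entries in $\{0,\dots,b-1\}$.

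Consider a difference of two patterns, or of two digit matrices on one pattern. It has at most $2L$ nonzero entries per row and column. A matrix of rank $r$ is determined by $r$ suitable rows and $r$ suitable columns. Thus only $e^{O(Lm)}$ differences have rank below $m/\ell$. By greedy selection, at the loss of a factor $e^{O(Lm)}$ in each family, we make all nonzero differences have rank at least $m/\ell$.

The nonzero singular values of an integer matrix have product at least $1$. Here they are at most $2Lb$. Every remaining difference therefore has at least $m/(\ell\log_2(4Lb))\ge m/\ell^3$ singular values that are at least $1/2$.

Choose a remaining pattern $A_0$ and remaining digit matrices $A_1,\dots,A_\omega$ on it, and let $\Theta=\sum_{i=0}^\omega\lambda^{i+1}A_i$. For each position $(a,a')$ of the pattern, take the factor in the plane $(a,m/2+a')$ with angle $\Theta_{aa'}\le2\lambda$. Multiply these in $L$ layers, given by the cyclic block diagonals, to obtain $g$. The logarithm of the number of choices is at most $Lm\ell$ and at least

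$$\frac{Lm}2\big(\log(m/L)+\omega\log b-O(1)\big)=(\chi-o(1))\frac{Lm}2\log d .$$

If two choices first differ at index $i$, we claim that

$$g-g'=\lambda^{i+1}\left[\begin{pmatrix}0&A_i-A_i'\\-(A_i-A_i')^\top&0\end{pmatrix}+O(1/L)\right]$$

in operator norm. Later digits contribute $O(Lb\lambda^{i+2})$. For $i=0$, the nonlinear part of each product is $O(L^2\lambda^2)$. For $i>0$, the patterns agree, and the nonlinear part is $O(L^2\lambda)$-Lipschitz in the maximum norm of the angles. Its contribution is then $O(L^2b\lambda^{i+2})$. All these errors are $O(\lambda^{i+1}/L)$.

So $g-g'$ has at least $m/\ell^3$ singular values that are at least $\lambda^{\omega+1}/4=T^\omega m^{-1/2}/4$. The second separation condition holds because $\|g-I\|\le2L\lambda=o(1)$. ∎

### 5.3. Amplifying the separation

Call a random rotation $R$ *isotropic* if $\mathbb ER^\top XR=(\operatorname{tr}X/m)I$ for all $X$. Small differences accumulate when they are conjugated by isotropic rotations.

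**Lemma 5.** *Let $m^{-1/2}\le u\le1$, $\Gamma(h)=I+(I-h)/u$ and $\Lambda(h)=\log\det\Gamma(h)$. Then $\Psi_u\lesssim\Lambda\lesssim\ell\,\Psi_u$. For $h,M\in SO(m)$ and isotropic $R$,*

$$\mathbb E\Lambda(R^\top hRM)\ge\Lambda(h)+\Lambda(M)-O(\ell/m)\Lambda(h)\Lambda(M).$$

*Proof.* The first claim follows from

$$\Lambda(h)=\tfrac12\sum_i\log\big(1+(1+u)|z_i-1|^2/u^2\big).$$

Put $S(h)=I-\Gamma(h)^{-1}$. Its eigenvalues have squared moduli $|z_i-1|^2/(u^2+(1+u)|z_i-1|^2)$, and their real parts are $1+u/2$ times these. Hence $\|S(h)\|_F^2\le2\Lambda(h)$ and $|\operatorname{tr}S(h)|\le3\Lambda(h)$.

Direct multiplication gives

$$\Gamma(h_1h_2)=\Gamma(h_1)(I-Z)\Gamma(h_2),\qquad Z=(1+u)S(h_1)S(h_2).$$

Since $\|\Gamma^{-1}\|\le1$ and $\|\Gamma\|\le3\sqrt m$, each eigenvalue $z$ of $Z$ has $|1-z|\ge1/(9m)$. Thus $\log|1-z|\ge-\operatorname{Re}z-O(\ell)|z|^2$. Summing over the eigenvalues,

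$$\log\det(I-Z)\ge-\operatorname{tr}Z-O(\ell)\|Z\|_F^2 .$$

For $h_1=R^\top hR$ and $h_2=M$, isotropy bounds both $|\mathbb E\operatorname{tr}Z|$ and $\mathbb E\|Z\|_F^2$ by $O(\Lambda(h)\Lambda(M)/m)$. ∎

**Lemma 6.** *Let $\mathcal C$ be an $(s,\kappa)$-separated code of depth $L$. Suppose that $L$ is a power of $T$, $q^{21}\le L\le m/T^8$, $s\ge m^{-1/2}$ and $\ell^{-O(1)}\le\kappa\le\ell^{-3}$. Then there is an $(s',\kappa')$-separated code of depth $TL$, where*

$$s'=\min\{2,s\sqrt{T/\ell}\},\qquad\kappa'=\kappa\ell^{-2J-1}.$$

*If $s=2$, its distinct members also satisfy $|\operatorname{tr}g^\top g'|\le m/T^2$.*

*Proof.* Put $r=LT^7$. Let $F\in SO(m)$ be a tensor power of the planar rotation by $\pi/4$. Its entries are $\pm m^{-1/2}$ and its cost is at most $m\ell$.

For $t\le T$, let $W_t=V_t'FV_t$, where the $V_t,V_t'$ are independent and Haar on the block diagonal group $SO(r)^{m/r}$. Each $W_t$ is isotropic. Indeed, averaging over $V_t'$ makes a matrix diagonal, conjugation by $F$ makes its diagonal constant, and averaging over $V_t$ makes it scalar.

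Greedily choose at least $2^{-T}|\mathcal C|^{T-T/\ell}$ words in $\mathcal C^T$ that pairwise differ in at least $T/\ell$ places. Map each word to $g_TW_T\cdots g_1W_1$, with the same $W_t$ for all words. By Lemma 3, $q$ copies of $W_t$ cost at most $q(2Lm/T+m\ell)=o(qLm)$. So the cost and size requirements hold once the images are separated.

There are at most $e^{2TLm\ell}$ pairs of words. It therefore suffices to treat one pair with failure probability $O(e^{-c\kappa'rm/T^5})$.

Let $C_t,C'_t$ be the partial products of the two words. Put $h_t=g_t^\top g'_t$, $R_t=W_tC_{t-1}$ and $M_t=C_t^\top C_t'$. Then

$$M_t=R_t^\top h_tR_tM_{t-1},\qquad M_0=I,\tag{2}$$

and $R_t$ is isotropic conditionally on $W_1,\dots,W_{t-1}$.

With $\xi_t=\operatorname{tr}h_t/m$, the variable $\operatorname{tr}M_T/m$ has mean $\prod\xi_t$. It is $O(\sqrt{T/m})$-Lipschitz in the Haar blocks. By (F1), outside an event of the allowed probability,

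$$\Big|\operatorname{tr}M_T/m-\prod_t\xi_t\Big|\le T^{-2}/2.\tag{3}$$

All $\xi_t$ lie in $[-1+2\kappa,1]$, and hence so does their product. This gives $\Psi_2(-M_T)\ge\kappa'm$. If $s=2$, at least $T/\ell$ factors have $|\xi_t|\le1-2\kappa$, and (3) gives the last assertion.

It remains to bound $\Psi_{s'}(M_T)$. The function $\Sigma(u)=\sum_t\Psi_u(h_t)$ is continuous and nonincreasing. Since $\Psi_{s'}\ge(s/s')^2\Psi_s$, we have $\Sigma(s')\ge\kappa m$.

*Case 1: $\Sigma(1)\ge\kappa m\ell^{-2J}$.* Then $\sum(1-\xi_t)\ge\kappa\ell^{-2J}/2$. Together with $\xi_t\ge-1+2\kappa$, this gives $1-\prod\xi_t\ge c\kappa\ell^{-2J}$. By (3), $\Psi_{s'}(M_T)\ge\Psi_2(M_T)\ge\kappa'm$.

*Case 2: $\Sigma(1)<\kappa m\ell^{-2J}$.* Choose $s'\le u_0<\dots<u_J<1$ with $\Sigma(u_j)=\kappa m\ell^{-2j}$. As $u_0\ge T^{-J/2}$, some $j<J$ has $u_{j+1}\le Tu_j$. Put $u=u_j$ and $a=\Sigma(u)$.

Truncate each $h_t$ at level $u_{j+1}$ to obtain $\tilde h_t$. Define $\tilde M_t$ by (2), using $\tilde h_t$ and the same $R_t$. The total rank of the changes is at most $a/\ell^2$, so

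$$\operatorname{rank}(M_T-\tilde M_T)\le a/\ell^2,\qquad a\lesssim\sum_t\Lambda(\tilde h_t)\lesssim\ell a\le m/\ell^2 .$$

Iterating Lemma 5 gives $\mathbb E\Lambda(\tilde M_T)\ge(1-O(1/\ell))\sum_t\Lambda(\tilde h_t)$. Therefore $\mathbb E\Psi_u(\tilde M_T)\ge ca/\ell$.

Each $R_t$ is $\sqrt{2T}$-Lipschitz in the Haar blocks, and $\|\tilde h_t-I\|\le Tu$. Hence $\sqrt{\Psi_u(\tilde M_T)}$ is $3T^{5/2}$-Lipschitz. By (F1), its variance is $O(T^5/r)=o(1)$, and $\Psi_u(\tilde M_T)\ge ca/\ell$ outside an event of probability $2e^{-cra/(\ell T^5)}$. Outside this event,

$$\Psi_{s'}(M_T)\ge\Psi_u(M_T)\ge ca/\ell-a/\ell^2\ge\kappa'm.\qquad∎$$

**Proposition 1.** *There is a code of depth $L=m/T^7$ whose distinct members satisfy $|\operatorname{tr}g^\top g'|\le m/T^2$.*

*Proof.* Start from Lemma 4 and apply Lemma 6 exactly $J-1015$ times. Before the last application, the separation scale is at least $\min\{2,T^{\omega-508}\ell^{-J/2}/4\}=2$. ∎

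## 6. Greedy Selection and Diffusion on $SO(d)$

We now convert the size of the code into a drift. Split the code of Proposition 1 into $T^2$ parts of equal size $e^H$, discarding a remainder. Then

$$(\chi-o(1))\frac{Lm}2\log d\le H\le m^2\ell/T^7.\tag{4}$$

A *frame* is an $m\times k$ matrix with orthonormal columns. Let $E_k$ be the first $k$ columns of $I_m$.

Given a target frame $Z$, the *selection rule* draws independent Haar matrices $W,W'\in SO(m)$ and an independent uniformly random part of the code. It chooses the $g$ in that part which maximizes $\langle WgW'E_k,Z\rangle$, breaking ties in a fixed order. Its output is $Y=WgW'E_k$.

**Lemma 7.** *The selection rule has the following properties.*

*(a) $\mathbb EY=\beta Z$, where $\beta$ does not depend on $Z$ and $(1-o(1))\sqrt{2H/(mk)}\le\beta\le1$.*

*(b) If $f$ is $\lambda$-Lipschitz and $\Omega$ is a uniform frame, then $|\mathbb Ef(Y)-\mathbb Ef(\Omega)|\lesssim\lambda\sqrt{H/m}$.*

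*(c) $\|\mathbb E[Y\mid W,W']\|_F^2\le2k/T$.*

*Proof.* Each candidate is a uniform frame, so (F1) gives (b). An average of $T^2$ distinct codewords has squared Frobenius norm at most $2m/T^2$, which gives (c).

The law of $Y$ is equivariant under $Z\mapsto OZO'$ for $O\in SO(m)$ and $O'\in O(k)$. The only matrices fixed by the stabilizer of $Z$ are its multiples. Hence $\mathbb EY=\beta Z$ with a common $\beta\le1$.

Fix a part of the code and put $A_g=g^\top W^\top Z$. For $g\ne g'$, the function $\langle A_g,A_{g'}\rangle$ of $W$ is $2\sqrt k$-Lipschitz and has mean at most $k/T^2$. By (F1) and (4), all these inner products are at most $2k/T$ with probability $1-o(1)$. Fix such a $W$.

Write a standard Gaussian $m\times k$ matrix in polar form $G=\Omega|G|$, with $\Omega=W'E_k$ independent of $|G|$. By (F2),

$$\mathbb E\max_g\langle G,A_g\rangle\ge(1-o(1))\sqrt{2Hk}.$$

Conditioning on $|G|$ and using (F1) and (F2),

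$$\mathbb E\max_g\langle G-\sqrt m\,\Omega,A_g\rangle\lesssim\sqrt{Hk/m}\;\mathbb E\big\||G|-\sqrt m\,I\big\|\lesssim\sqrt{Hk/T}.$$

Thus $\mathbb E\max_g\langle\Omega,A_g\rangle\ge(1-o(1))\sqrt{2Hk/m}$. For every other $W$ this expectation is nonnegative. Its average over $W$ and the part is $\beta k$, which proves (a). ∎

Write $x_j(R)=\operatorname{tr}R^j/d$ for the moments of the spectral measure of a rotation $R$.

**Proposition 2.** *There is a time step $\tau=\tau(d)\in(0,T^{-42}]$ with the following property. Let $B$ be skew-symmetric with $\|B\|\le T^{1/100}$, and put $v^2=\|B\|_F^2/d$. There is a random $Q\in SO(d)$, always of cost at most $(v^2+o(1+v^2))\tau\mathcal N$, such that for all $R\in SO(d)$ and $j\ge1$ the increment $\Delta_j=x_j(QR)-x_j(R)$ satisfies*

$$\mathbb E\Delta_j=\tau\Big(\frac jd\operatorname{tr}(BR^j)-\mathcal D_j(x(R))\Big)+O(j^3\tau T^{-1/5}),\qquad\mathbb E\Delta_j^2\lesssim j^4\tau/T .$$

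We call $Q$ a *move with drift $B$*.

*Proof.* **Construction.** Divide the coordinates into $K$ large blocks of size $m$ and $K$ small blocks of size $k$, both indexed modulo $K$. Put

$$\tau=\frac{2T^8Kmk\beta^2}{(d-1)^2},\quad n=\lfloor T^8v^2\rfloor+1,\quad w^2=\frac n{T^8},\quad\eta^2=\frac{\tau d}{2Kkn},\quad\gamma=\frac{2K^2mk}{d(d-1)} .$$

These definitions give $\tau\le T^{-42}$, $n\le T^9$ and

$$(n\eta)^3\le\tau/T,\qquad n\eta\beta/K=(\tau/\gamma)\,w\sqrt{m/d}.\tag{5}$$

Draw $P$ as in (F4). Let $B_{ab}$ be the submatrix of $PBP^\top$ with rows in large block $a$ and columns in small block $b$. Choose a polar decomposition $B_{ab}=Z_{ab}|B_{ab}|$ measurably, with $Z_{ab}$ a frame.

Start with $D_{0,a}=I_m$. At step $i\le n$, draw a uniform shift $\sigma_i$ modulo $K$ and Haar matrices $W_i,W_i'$, all common to the large blocks. Each block $a$ draws its own independent part of the code. It selects $g_{i,a}$ for the target $D_{i-1,a}^\top Z_{a,a+\sigma_i}$, and sets

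$$D_{i,a}=D_{i-1,a}W_ig_{i,a}W_i'.$$

Let $X_{i,a}$ be the skew-symmetric matrix with $D_{i,a}E_k$ in position $(a,a+\sigma_i)$, its negative transpose opposite, and zeros elsewhere. Define

$$X_i=\sum_aX_{i,a},\qquad\hat X_i=P^\top X_iP,\qquad Q=e^{\eta\hat X_1}\cdots e^{\eta\hat X_n}.$$

**Cost.** Let $D_i=\bigoplus_aD_{i,a}\oplus I$. Then $e^{\eta X_i}$ is the conjugate by $D_i$ of a product of $Kk$ factors. Consecutive conjugations combine to $D_{i-1}^\top D_i=\bigoplus_aW_ig_{i,a}W_i'\oplus I$.

By Lemma 3 and Proposition 1, each step costs at most $(1+o(1))KLm/2$. The remaining matrices $P^\top$, $D_n^\top$ and $P$ cost $O(Km^2)=o(T^8KLm)$. Lemma 7(a) and (4) give $T^8KLm/2\le(1+o(1))\tau\mathcal N$. This proves the cost bound.

**First-order mean.** Let $\mathbf Z$ be the skew-symmetric matrix formed from all the blocks $Z_{ab}$. Conditionally on $P$ and the earlier steps, $X_i$ has mean $\beta\mathbf Z/K$. This mean depends only on $P$, and its squared Frobenius norm is at most $2k$.

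Let $\Pi$ be the orthogonal projection onto skew-symmetric matrices supported between large and small blocks. Its rank is a fraction $\gamma$ of $d(d-1)/2$. We claim that

$$\mathbb E\big\|w\sqrt{m/d}\,\mathbf Z-\Pi(PBP^\top)\big\|_F^2\lesssim\gamma d\,T^{-12/25}.\tag{6}$$

First let $P$ be Haar. An entry of $B_{ab}^\top B_{ab}$ has the form $\langle\Pi_aBy,By'\rangle$. Here $y,y'$ are rows of $P$, and conditionally on them $\Pi_a$ is a uniform projection of rank $m$ in their orthogonal complement. The conditional mean is $m\langle By,By'\rangle/(d-O(1))$, and the conditional variance is $O(\|B\|^4m/d^2)$. Moreover, $\langle By,By'\rangle$ is within $O(\|B\|^2/\sqrt d)$ of $v^2\mathbf 1_{y=y'}$ in $L^2$. As $|w^2-v^2|\le T^{-8}$, summing over the entries gives

$$\mathbb E\big\|B_{ab}^\top B_{ab}-w^2(m/d)I\big\|_F^2\lesssim k(m/d)^2T^{-24/25}.$$

By (F4), this also holds for our $P$. Apply $(s-t)^2\le|s^2-t^2|$ to the singular values, use Cauchy–Schwarz, and sum over $a,b$. This proves (6).

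Let $A,A'$ be fixed matrices of norm at most $1$, and put $X=\eta\sum_i\hat X_i$. For Haar $P$, irreducibility of the conjugation action on skew-symmetric matrices gives

$$\mathbb EP^\top\Pi(PBP^\top)P=\gamma B,\qquad\mathbb E\|\Pi(PAP^\top)\|_F^2\le\gamma d .$$

Combining these with (F4), (5), (6) and Cauchy–Schwarz yields

$$\mathbb E\operatorname{tr}(XA)=\tau\operatorname{tr}(BA)+O(\tau dT^{-1/5}).\tag{7}$$

**Second-order terms.** Condition on $P$, the earlier steps, $\sigma_i$, $W_i$ and $W_i'$. The matrices $X_{i,a}$ are then independent and have disjoint supports. By Lemma 7(c), the squared Frobenius norms of their means sum to at most $4Kk/T$. Terms from different blocks therefore contribute $O(Kk/T)$ to $\mathbb E\operatorname{tr}(\hat X_iA\hat X_iA')$.

The term from a single block is $O(\sqrt k)$-Lipschitz in its frame. Now average over $W_i,W_i'$ as well. By Lemma 7(b), replacing the frame by a uniform one changes the expectation by $O(\sqrt{kH/m})=O(k/T)$. After this replacement and for Haar $P$, the expectation is

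$$\frac{2k}{d(d-1)}\big(\operatorname{tr}A^\top A'-\operatorname{tr}A\operatorname{tr}A'\big).$$

Using (F4), we conclude that

$$\eta^2\sum_i\mathbb E\operatorname{tr}(\hat X_iA\hat X_iA')=-\frac\tau d\operatorname{tr}A\operatorname{tr}A'+O(\tau d/T).\tag{8}$$

For $i\ne i'$, the conditional means give $|\mathbb E\operatorname{tr}(\hat X_iA\hat X_{i'}A')|\le2k$. With the weight $\eta^2$, all such terms together contribute at most $2k(n\eta)^2\le\tau d/T$.

The same conditional independence gives $\mathbb E(\operatorname{tr}\hat X_iA)^2\le4Kk^2+4dKk/T$. Given $P$, the centered $X_i$ are martingale differences. Hence

$$\mathbb E(\operatorname{tr}XA)^2\le n\eta^2(4Kk^2+4dKk/T)+2kd(n\eta)^2\lesssim\tau d^2/T.\tag{9}$$

**Conclusion.** Taylor expansion in $\eta$ gives

$$d\,\Delta_j=j\operatorname{tr}\big((X+X^{(2)})R^j\big)+\frac j2\sum_{l=1}^{j-1}\operatorname{tr}(XR^lXR^{j-l})+O(dj^3(n\eta)^3),$$

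where $X^{(2)}=\frac{\eta^2}2\sum_i\hat X_i^2+\eta^2\sum_{i<i'}\hat X_i\hat X_{i'}$. The formula for $\mathbb E\Delta_j$ follows from (5), (7) and (8). The bound on $\mathbb E\Delta_j^2$ follows from (5), (9) and the first-order expansion $\Delta_j=j\operatorname{tr}(XR^j)/d+O(j^2(n\eta)^2)$. ∎

## 7. Spectrum-Shaping Dynamics

Apply successive moves, each lasting time $\tau$, over a time interval of bounded length starting at $t_*$. The drift may depend on the current rotation $R_t$. Proposition 2 and Doob's inequality give

$$x_j(R_t)=x_j(R_{t_*})+\int_{t_*}^t\Big(\frac jd\operatorname{tr}(B_sR_s^j)-\mathcal D_j(x(R_s))\Big)ds+\zeta_j(t),\qquad\mathbb E\sup_t|\zeta_j(t)|\lesssim j^3T^{-1/5}.\tag{10}$$

We use a constant drift for small corrections, and a reversed heat flow for the main approximation.

### 7.1. Constant drift

**Lemma 8.** *Fix $0<\theta\le1/10$, and let $d^{-o(1)}\le t\le9^{-1/\theta}$. Let $R\in SO(d)$, and let $A$ be skew-symmetric with $\|A\|\le\pi$ and $\|A\|_F^2\le10td$. There is a rotation $C$ of cost at most $(\|A\|_F^2/(td)+o(1))\mathcal N$ such that*

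$$\|C-e^A\|\le t^{1/2-\theta},\qquad\|CR-I\|_F^2\le\|e^AR-I\|_F^2+(t+t^2)d .$$

*Proof.* Round $t$ down to a multiple $t'=(1-o(1))t$ of $\tau$. Take $t'/\tau$ independent moves with drift $B=A/t'$. Let $C_i$ be their partial products and $C'$ the full product, which has the stated cost.

For a fixed rotation $R_0$, consider the process $C_iR_0e^{-i\tau B}$. Multiplying a rotation $V$ by $e^{-\tau B}$ changes $x_j(V)$ by $-\tau j\operatorname{tr}(BV^j)/d+O(j^2\tau^2\|B\|^2)$. So this process satisfies (10) without the term containing $B$.

Taking $R_0=Re^A$ and $j=1$, we obtain, with probability $1-o(1)$,

$$x_1(C'R)=e^{-t'/2}x_1(e^AR)+o(t^2).\tag{11}$$

Next take $R_0=I$. Let $p$ be the least integer with $t^{\theta p}\le t^3/\log^2d$. Then $p=O_\theta(\log\log d)$ and $t^p=d^{-o(1)}$. By Gronwall's inequality, the first $p$ moments of $C'e^{-A}$ differ from those in (F5) at time $t'$ by $O(p^4e^{p^2}T^{-1/5})$ in $L^1$.

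The Fourier coefficients of $|z-1|^{2p}$ have absolute sum $4^p$. With probability $1-o(1)$, the spectral average of this function is therefore at most $2(9t)^p$. The fraction of eigenvalues of $C'e^{-A}$ with $|z-1|>t^{1/2-\theta}$ is then at most

$$2(9t^{2\theta})^p\le2t^3/\log^2d .$$

Fix an outcome with both properties. Define $C$ so that $Ce^{-A}$ is the truncation of $C'e^{-A}$ at level $t^{1/2-\theta}$. This adds $o(\mathcal N)$ factors and changes the left side of (11) by $o(t^2)$. The Frobenius bound follows from $\|V-I\|_F^2=2d(1-x_1(V))$. ∎

### 7.2. Reversing the heat flow

Let $\nu$ be a conjugation-invariant probability measure on the circle, and let $b(t)$ solve (1) with $b_j(0)=\hat\nu_j$. Apply (10) with zero drift to rotations whose spectral measures tend to $\nu$. Passing to the limit shows that $b(t)$ is the moment sequence of a probability measure for every $t\ge0$. Induction on $j$ in (1) gives $b_j(t)\to0$ as $t\to\infty$, for each $j\ge1$.

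Fix $0<\rho<1$, and for $t\le0$ define

$$a_j(t)=\rho^jb_j(-t),\qquad\phi_t(z)=\sum_{l\ge1}a_l(t)(z^{-l}-z^l).$$

Multiplication of the moments by $\rho^j$ is convolution with a Poisson kernel. So the $a_j(t)$ are the moments of a probability measure $\nu_t$, and $|a_j|\le\rho^j$. By homogeneity, $\dot a_j=\mathcal D_j(a)$.

For the drift $B=\phi_t(R)$, the limit of (10) is

$$\dot x_j=j\sum_{l\ge1}a_l(t)\big(x_{|j-l|}-x_{j+l}\big)-\mathcal D_j(x),\qquad x_0=1.\tag{12}$$

The next lemma shows that this system forgets its initial condition, which is why the construction works for every target.

**Lemma 9.** *The sequence $a$ is the only solution of (12) on $(-\infty,0]$ with all $|x_j|\le1$. Moreover, $\sum_{l\ge1}|a_l(t)|=O(e^{t/4})$, with a constant depending on $\nu$ and $\rho$, and*

$$\int_{-\infty}^0\int|\phi_t|^2\,d\nu_t\,dt=2\sum_{j\ge1}\frac{a_j(0)^2}j.\tag{13}$$

*Proof.* Cancelling terms gives

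$$\int\phi_tz^j\,d\nu_t=\sum_{l\ge1}a_l(a_{|j-l|}-a_{j+l})=2\mathcal D_j(a)/j .$$

Hence $a$ solves (12). The same identity gives $\int|\phi_t|^2d\nu_t=4\sum_ja_j\dot a_j/j$, which integrates to (13).

Let $x$ be another solution bounded by $1$. Then $\dot x_j=-jx_j/2+f_j$, where $f_j$ consists of the drift term and products of moments with indices between $1$ and $j-1$. Since $\sum_l|a_l(t)|\to0$ as $t\to-\infty$, induction and variation of constants show that $x_j(t)\to0$ as $t\to-\infty$.

Put $e_j=x_j-a_j$ and $\Phi=\sum_{j\ge1}|e_j|y^j$, where $y=y(t)\in[\rho^{1/2},\rho^{1/4}]$. With $e_0=0$,

$$\dot e_j=-\frac j2e_j-\frac j2\sum_{i=1}^{j-1}e_i(x_{j-i}+a_{j-i})+j\sum_{l\ge1}a_l(e_{|j-l|}-e_{j+l}).$$

For fixed $i,l\ge1$, the product $a_le_i$ occurs in the last sum for at most three values of $j$. Each satisfies $jy^j\le i(1+l)y^{i-l}$. In the middle sum, $j=i+l$ and $jy^j\le i(1+l)y^{i+l}$. Therefore, almost everywhere,

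$$\dot\Phi\le\Big(\frac{\dot y}y-\frac12+\psi\Big)\sum_jj|e_j|y^j,\qquad\psi=\sum_{l\ge1}(1+l)\big(|x_l|y^l+4|a_l|y^{-l}\big).$$

The quantity $\psi$ has an upper bound $\psi_*$ depending only on $\rho$, and it tends to $0$ as $t\to-\infty$.

With constant $y$, we get $\dot\Phi\le-\Phi/4$ on a half-line $(-\infty,t_1]$. Since $\Phi$ is bounded, it vanishes there. Starting at any time where $e=0$, let $y$ decrease from $\rho^{1/4}$ with $\dot y/y=-\psi_*$. Then $e$ stays zero for an interval of fixed length. Repetition proves uniqueness.

Finally, the same estimate applied to $\dot a_j=\mathcal D_j(a)$ with $y=1$ gives $\frac d{dt}\sum_{j\ge1}|a_j|\ge\frac14\sum_{j\ge1}|a_j|$ near $-\infty$. This proves the exponential bound. ∎

**Proposition 3.** *Fix $\epsilon\in(0,2)$ and $\delta>0$. For large $d$, every $U\in SO(d)$ is within $\epsilon$ of a rotation of cost at most $(2\log(2/\epsilon)+\delta)\mathcal N$.*

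*Proof.* It suffices to show that every sequence of targets with $d\to\infty$ has a subsequence on which the claim holds.

Choose $\epsilon'<\epsilon''<\epsilon$ and a small $\xi>0$. Let $\nu$ be the equilibrium measure of the arc $|z-1|\le\epsilon'$. Choose $\rho$ so close to $1$ that $\nu_0\{|z-1|\ge\epsilon''\}<\xi$.

For an integer $S\ge1$, start from $U^\top$ at time $-S$, and apply moves with drift $\phi_t(R_t)$ until time $0$. By (10), we can select outcomes with $\sum_j2^{-j}\sup_t|\zeta_j|\to0$. By Arzelà–Ascoli and a diagonal argument, there is one subsequence along which, for every $S$, each moment converges uniformly on $[-S,0]$. The limits $x^S$ solve (12) and are the moments of probability measures $\nu^S_t$. The cost of the product of the moves is at most

$$\Big(\int_{-S}^0\int|\phi_t|^2\,d\nu_t^S\,dt+o(1)\Big)\mathcal N .$$

As $S\to\infty$, every locally uniform limit point of $x^S$ is a bounded solution on $(-\infty,0]$. Lemma 9 shows that $\nu_t^S\to\nu_t$ weakly. By dominated convergence, (13) and (F6), the double integral converges to a value at most $2\log(2/\epsilon')$.

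Fix a sufficiently large $S$. For large $d$ in the subsequence, we obtain $C$ of cost at most $(2\log(2/\epsilon')+\xi)\mathcal N$ such that $CU^\top$ has at most $\xi d$ eigenvalues with $|z-1|>\epsilon''$.

Truncation gives $CU^\top=e^{-A}R_0$, where $\|R_0-I\|\le\epsilon''$, $\|A\|\le\pi$ and $\|A\|_F^2\le\pi^2\xi d$. Lemma 8 with $t=\sqrt\xi$ and $\theta=1/10$ provides $C'$ of cost at most $10\sqrt\xi\,\mathcal N$ with $\|C'-e^A\|\le\xi^{1/5}$. Thus $\|C'C-U\|\le\epsilon''+\xi^{1/5}$. Taking $\epsilon'$ close to $\epsilon$, and then $\xi$ small, proves the claim. ∎

### 7.3. The matching upper bound

**Theorem 2.** *Let $\epsilon$ be admissible and fix $\delta>0$. For large $d$, every $U\in SO(d)$ satisfies*

$$N_\epsilon(U)\le(1+\delta)\,\frac{d^2\log(2/\epsilon)}{3\log d}.$$

*Proof.* We have $2\log(2/\epsilon)\mathcal N=\frac3{2\chi}N_\epsilon^*$. Choose $\omega$ so that $3/(2\chi)<1+\delta/2$. A rotation of cost at most $d^2$ is within $d^{-3}$ of an actual product of that many factors, so it is enough to bound costs.

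By passing to subsequences, we may assume that $\epsilon$ converges. If the limit is positive, apply Proposition 3 with a slightly smaller fixed accuracy.

Suppose that $\epsilon\to0$. Fix a small $\theta>0$ and put $y_i=y_0(1-\theta+3\theta^2)^i$. Choose the constant $y_0\le9^{-1/\theta}$ so that $\sqrt{y_0}+\sum_iy_i^{1/3}\le\theta$. At cost $O_\theta(\mathcal N)$, Proposition 3 produces a residual $V_0=CU^\top$ with $\|V_0-I\|\le\sqrt{y_0}$.

We construct further residuals that satisfy

$$\|V_i-I\|_F^2\le y_id,\qquad\|V_i-I\|\le\sqrt{y_0}+\sum_{l<i}y_l^{1/3}\le\theta.\tag{14}$$

Given (14), the principal logarithm $A$ of $V_i$ has $\|A\|_F^2\le(1+\theta^2)y_id$. Apply Lemma 8 to $-\theta A$, with $t=\theta y_i$ and $R=V_i$. Multiply $V_i$ on the left by the resulting rotation to obtain $V_{i+1}$. This costs at most $(\theta+\theta^3+o(1))\mathcal N$ and increases the operator norm error by at most $y_i^{1/3}$. Also

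$$\|V_{i+1}-I\|_F^2\le\big((1-\theta)^2(1+\theta^2)+\theta+\theta^2y_i\big)y_id\le y_{i+1}d .$$

Thus (14) persists.

Stop at the first $i$ with $y_i\le\epsilon^{2+6\theta}$. This takes at most $(2+O(\theta))\theta^{-1}\log(1/\epsilon)$ steps. All the values of $t$ exceed $\epsilon^4=d^{-o(1)}$, so the error terms in Lemma 8 are uniform.

Finally, apply Lemma 8 to $-\log V_i$ with $t=y_i$. At cost at most $2\mathcal N$, this leaves operator norm error at most

$$y_i^{1/2-\theta}\le\epsilon^{1+\theta-6\theta^2}\le\epsilon/2 .$$

The total cost is at most $\big((2+O(\theta))\log(1/\epsilon)+O_\theta(1)\big)\mathcal N$. A sufficiently small $\theta$ completes the proof. ∎

## 8. Discussion

Theorems 1 and 2 show that $\max_UN_\epsilon(U)/N_\epsilon^*\to1$, and that $N_\epsilon(U)/N_\epsilon^*\to1$ in Haar probability. For fixed $\epsilon$, the set considered by Frerix and Bruna is exponentially small at $(1-\delta)N^*_\epsilon$ factors and is the whole group at $(1+\delta)N_\epsilon^*$. In terms of the error, for fixed $\alpha>0$, the optimal operator norm error with $\lfloor\alpha d^2/\log d\rfloor$ factors tends to $2e^{-3\alpha}$, both in the worst case and for a random target.

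The upper bound is an asymptotic existence result. Its parameters are far from practical, and the selection rule searches an exponentially large code. Three questions remain open here: *(i)* whether the threshold can be attained by a polynomial-time algorithm, *(ii)* the worst-case constant for $\epsilon=d^{-c}$, where each angle carries more information than our code uses, and *(iii)* the corresponding threshold for complex two-level unitaries.
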